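# Time and Sample Complexity of General Losses in Separable Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, gradient descent with a polynomially tailed loss can end with a much smaller margin than gradient descent with an exponentially tailed loss. Ji, Dudík, Schapire and Telgarsky (2020) asked what this means for time and sample complexity, what early stopping does for general losses, and how the logistic and exponential losses differ. We answer these questions for the worst-case classification error under a margin condition. With $n$ observations and margin $\gamma$, a loss whose derivative decays like $m^{-b}$, $b\ge1$, has error of exact order $(n\gamma^2)^{-b/(b+1)}$, and no stopping rule improves on it. For the logistic and exponential losses we find the exact order at every iteration, including all logarithms, and the two orders differ. We also characterize the smooth convex losses for which long training is minimax optimal. The lower bounds come from the geometry of benign overfitting in the strong signal regime.

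**Keywords:** Benign overfitting; early stopping; gradient descent; implicit bias; sample complexity.

## 1. Introduction

When training data are linearly separable, many classifiers fit them perfectly, and the loss function decides which one gradient descent selects. Exponentially tailed losses lead to the maximum margin classifier (Soudry et al., 2018). Polynomially tailed losses do not (Nacson et al., 2019), and their limiting margin can be smaller than the best one by a power of the sample size (Ji et al., 2020).

A small margin on a few training points need not cause a large test error. Ji et al. (2020, Section 5) therefore closed with three questions. How do the two classes of losses differ in time and sample complexity? What happens for general losses under early stopping? What distinguishes the logistic loss from the exponential loss?

**Generalization of gradient descent on separable data: existing results.** Suppose that the covariates lie in the unit ball and that the population is separable with margin $\gamma$. Write $N=n\gamma^2$, and let $\tau$ be the step size times the number of iterations. The minimax expected classification error has order $1/N$ and is attained by the maximum margin classifier; see Hanneke and Kontorovich (2019, 2026).

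For exponential tails, Shamir (2021) bounded the error by $1/(\gamma^2\tau)+1/N$ up to logarithmic factors. Upper bounds for polynomial tails appear in Frei, Cao and Gu (2021) and Schliserman and Koren (2022, 2023). If the derivative of the loss decays like $m^{-b}$, the best of them is $N^{-(b-1)/(b+1)}$, reached at $\tau\asymp n$.

Schliserman and Koren (2023) also proved matching lower bounds, but for the population *surrogate loss*. As they point out, the classification error can behave quite differently. To our knowledge, it was not known whether polynomial tails have a worse classification rate than $1/N$.

**Table 1.** Worst-case classification error for large $N$. Known upper bounds are given up to logarithmic factors.

| Loss | Known upper bound | Known lower bound | This paper, $\tau=n$ | This paper, $\tau\to\infty$ |
|---|---|---|---|---|
| polynomial, $b>1$ | $N^{-\frac{b-1}{b+1}}$ | $1/N$ | $N^{-\frac{b}{b+1}}$ | $N^{-\frac{b}{b+1}}$ |
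| logistic | $1/N$ | $1/N$ | $\frac{\log N}{N}$ | $1/N$ |
| exponential | $1/N$ (gradient flow) | $1/N$ | $\frac{\log N}{N\log\log N}$ | $1/N$ |

**Overview of our main contributions.** We bound the worst-case error of every smooth convex loss from both sides in terms of one scalar quantity. For the three families in Table 1 we obtain the exact order jointly in $n$, $\gamma$ and $\tau$. Along the ridge regularization path we obtain it for every loss.

Our lower bounds build on an idea of Hashimoto, Volgushev and Zwiernik (2025, Section 4), who studied the maximum margin classifier under label noise. They showed that a group of observations with orthogonal noise acts as a single point, so that the sample reduces to one clean point and one noisy point. When the signal is strong, the contributions of these two points nearly cancel, and a small remainder decides the prediction. (Tsigler et al. (2025) analyze the same regime for ridge regression.) We carry this reduction along the whole gradient descent path, for an arbitrary loss, in a model where the "noisy" labels are in fact learnable. Overfitting them benignly then amounts to a failure to learn.

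Section 2 fixes the setting and Section 3 states the results. Section 4 explains the geometry of the hard distributions, and Section 5 lists what remains open. Full proofs are in the appendices.

## 2. Setting and Notations

We work in the following model.

**(S)** We observe $n$ i.i.d. copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. Write $\bar x=yx$. There is a unit vector $u$ such that $\|\bar x\|\le1$ and $\langle u,\bar x\rangle\ge\gamma$ almost surely.

We assume throughout that $0<\gamma\le1/8$ and $N=n\gamma^2\ge1$. Gradient descent with loss $\ell$ and step size $a>0$ is
$$
w_{t+1}=w_t-a\nabla L(w_t),\qquad w_0=0,\qquad L(w)=\frac1n\sum_{i=1}^n\ell(\langle w,\bar x_i\rangle).
$$

**(L)** The loss $\ell$ is convex, nonincreasing and differentiable, and $\phi:=-\ell'$ satisfies $\phi(0)>0$. Either $\phi$ is $\beta$-Lipschitz, or $\ell(m)=e^{-m}$ and $\beta:=1$. The step size satisfies $a\le1/(2\beta)$.

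For $T\ge1$ iterations put $\tau=aT$ and $r=\tau/n$. The corresponding point on the regularization path is
$$
\tilde w=\arg\min_w\ \{L(w)+\|w\|^2/(2\tau)\}.
$$
Let $\operatorname{err}(w)=\mathbb P_{\bar x}(\langle w,\bar x\rangle\le0)$. Our object of study is
$$
\mathcal E=\mathcal E(n,T,\gamma)=\sup\mathbb E\operatorname{err}(w_T),
$$
where the supremum runs over all dimensions $p$ and all distributions satisfying (S). Define $\tilde{\mathcal E}$ in the same way for $\tilde w$. Our lower bounds use only strictly negative scores, so the treatment of ties is immaterial.

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. We write $c_+=\max\{c,0\}$.

## 3. Main Results

For $x\ge0$, the function $m\mapsto m-x\phi(m)$ is continuous and strictly increasing. Let $\theta(x)\ge0$ be its unique zero, so that
$$
\theta(x)=x\phi(\theta(x)),\qquad\qquad m\ge\theta(x)\iff m\ge x\phi(m).\tag{1}
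$$
Roughly, $\theta(x)$ is the margin reached by training on one unit vector for time $x$. The function $\theta$ is nondecreasing and positive on $(0,\infty)$, and $\theta(x)/x=\phi(\theta(x))$ is nonincreasing. Hence
$$
\theta(x)\le\theta(cx)\le c\,\theta(x)\qquad(c\ge1).\tag{2}
$$
Define
$$
M=\max_{\gamma\le s\le1}\frac\gamma s\,\theta(s^2\tau),\qquad Q=\frac{M}{\theta(\tau/n)}.
$$
Since $N\ge1$, we have $Q\ge1$.

### 3.1 Test error bounds for general losses

**Theorem 3.1.** *Assume (S) and (L). Then*
$$
\mathbb E\operatorname{err}(w_T)\le\frac{27\,Q}{n\gamma^2}.
$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\operatorname{err}(w_T)\le27e\lceil\log(1/\delta)\rceil Q/(n\gamma^2)$. Both bounds also hold for $\tilde w$.*

**Theorem 3.2.** *Assume (L).*

*(i) $\mathcal E\gtrsim\min\{1,\sqrt Q/N\}$.*

*(ii) If $\phi(2m)\ge\phi(m)/d$ for all $m\ge0$, then $\mathcal E\asymp\min\{1,Q/N\}$, with constants depending only on $d$.*

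*(iii) $\tilde{\mathcal E}\asymp\min\{1,Q/N\}$.*

Together, the two theorems identify the losses for which long training is statistically optimal.

**Corollary 3.3.** *Fix $\ell$ and $a$ satisfying (L). The following are equivalent.*

*(i) There is $C$ such that $\limsup_{T\to\infty}\mathcal E(n,T,\gamma)\le C/(n\gamma^2)$ for all $n$ and $\gamma$.*

*(ii) Either $\phi$ vanishes eventually, or $\phi(cm)/\phi(m)\to0$ as $m\to\infty$ for some $c>1$.*

The corollary does not require the iterates to converge in direction, which can fail (Ji et al., 2020).

### 3.2 Exact rates for polynomial and exponential tails

**Theorem 3.4.** *Assume (L), and suppose that $c_1\le(1+m)^b\phi(m)\le c_2$ for all $m\ge0$, where $b,c_1,c_2>0$. With constants depending only on $b,c_1,c_2$,*
$$
\mathcal E\asymp
\begin{cases}
\min\big\{1,\ (\gamma^2\min\{n,\tau\})^{-b/(b+1)}\big\},& b\ge1,\\[3pt]
\min\big\{1,\ \gamma^{-1}\min\{n,\tau\}^{-b/(b+1)}\big\},& b<1.
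\end{cases}
$$
*Moreover, for every $n$ and $\gamma$ there is a distribution satisfying (S) under which, with probability at least $1/2$, we have $\operatorname{err}(w_T)\gtrsim N^{-b/(b+1)}$ simultaneously for all $T\ge1$ and all $a\le1/(2\beta)$.*

Thus, for $b\ge1$, reaching a small error $\varepsilon$ takes a sample size and a training time that are both of order
$$
\gamma^{-2}\varepsilon^{-1-1/b}.
$$
The optimal sample size is of order $\gamma^{-2}\varepsilon^{-1}$. By the last assertion, even a stopping rule that knows the distribution cannot close this gap.

**Theorem 3.5.** *Assume (L) and put $\Lambda=\log(1+\gamma^2\tau)$.*

*(i) For the logistic loss $\ell(m)=\log(1+e^{-m})$,*
$$
\mathcal E\asymp\frac{\Lambda}{n\gamma^2\,\log(1+\tau/n)}.
$$

*(ii) For the exponential loss $\ell(m)=e^{-m}$,*
$$
\mathcal E\asymp\frac1{1+\gamma^2\tau}+\frac{\Lambda}{n\gamma^2\,\log(2+\Lambda\tau/n)}.
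$$

Surrogate risk bounds suggest stopping logistic regression at $\tau\asymp n$. Part (i) shows that this loses a factor $\log N$. The minimax rate is reached at $\tau=nN^c$ for any fixed $c>0$, but not at $\tau=nN^{o(1)}$. This contrasts with noisy logistic models, where early stopping can help (Wu et al., 2025).

The theorem also separates the two losses. When $\gamma^{-2}\le\tau\le n/\Lambda$, the exponential loss has error of order $1/(\gamma^2\tau)$, and the logistic loss is worse by the factor $\Lambda$. The proof traces this factor to the bounded derivative of the logistic loss.

### 3.3 Proof Sketch of Theorem 3.1 and Theorem 3.2

Write $w_T=\sum_i\alpha_i\bar x_i$. Deleting observation $i$ moves $w_T$ by at most $\alpha_i$. So a leave-one-out error requires either $\alpha_i>\theta(r)$ or a training margin of at most $\theta(r)$. A bound on $\|w_T\|$ limits the number of observations of the first kind, and a bound on $\|\nabla L(w_T)\|$ limits the number of the second kind. By (1), both counts are $O(Q/\gamma^2)$.

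This part combines the stability argument of Hardt, Recht and Singer (2016), leave-one-out bounds through dual coefficients (Jaakkola and Haussler, 1999), and the comparator method of Ji and Telgarsky (2019). For higher moments we count deletion sets, in the spirit of stable sample compression (Bousquet et al., 2020; see also Hanneke and Kontorovich, 2026).

The lower bounds use the distributions described next.

## 4. Geometry behind the Lower Bounds

Let $v_0,v_1,v_2\in\mathbb R^3$ be unit vectors with
$$
\langle v_0,v_1\rangle=\langle v_1,v_2\rangle=-\tfrac12,\qquad\langle v_0,v_2\rangle=0.
$$
Add $4n^2$ further coordinates, and let $z$ be one half of a uniformly chosen basis vector among them. Put $\lambda=4\gamma$ and fix $s\in[\lambda,1]$.

**(H)** The vector $\bar x$ equals $\lambda v_0$, $sv_1$ or $\lambda v_2+z$, with probabilities $\pi_0$, $\pi_1$ and $\eta$. We set $x=y\bar x$ for an independent random sign $y$.

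The unit vector $u=(3v_0+4v_1+3v_2)/\sqrt{10}$ has $\langle u,v_j\rangle=1/\sqrt{10}>1/4$ for each $j$. Hence (H) satisfies (S). Points at obtuse angles were used for lower bounds by Shamir (2021) and Schliserman and Koren (2023). Memorization of a minority through noise coordinates appears in Sagawa et al. (2020).

To see the link with label noise, take $\pi_0=0$ and $s=\lambda$. The two group centers are then $\pm\mu+2\gamma(v_1+v_2)$, where $\mu=\lambda(v_1-v_2)/2$. This is a mixture with signal $\mu$ and noise rate $\eta$, together with one weak coordinate that reveals the observed label.

### 4.1 Reduction to three points

Let $k_0,k_1,k_2$ be the group sizes in the sample. Let $z_\perp$ be the average of the observed $z_i$, with $z_\perp=0$ if $k_2=0$. Put
$$
K=4\lambda^2k_2=64\gamma^2k_2.
$$
If the $z_i$ are distinct and $k_2\ge1$, then $K=\lambda^2/\|z_\perp\|^2$. Up to a constant, this is the signal parameter $\eta n\rho\|\mu\|^2$ of Hashimoto, Volgushev and Zwiernik (2025). The next lemma is a dynamic version of their decomposition.

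**Lemma 4.1.** *Suppose that the observed $z_i$ are distinct. Then*
$$
w_t=A^{(0)}_t\lambda v_0+A^{(1)}_tsv_1+A^{(2)}_t(\lambda v_2+z_\perp),\qquad A^{(j)}_{t+1}=A^{(j)}_t+\frac{ak_j}{n}\phi(m^{(j)}_t),\quad A_0^{(j)}=0.
$$
*Here $m_t^{(j)}$ is the common training margin in group $j$. With $P_t=\lambda sA^{(1)}_t/2$,*
$$
m^{(0)}_t=\lambda^2A^{(0)}_t-P_t,\quad m^{(1)}_t=s^2A^{(1)}_t-\tfrac{\lambda s}2\big(A^{(0)}_t+A^{(2)}_t\big),\quad m^{(2)}_t=(\lambda^2+\|z_\perp\|^2)A^{(2)}_t-P_t.
$$
*A test point from group 2 whose $z$ was not observed has score*
$$
f_t=\lambda^2A^{(2)}_t-P_t=\frac{Km^{(2)}_t-P_t}{K+1}.\tag{3}
$$

*Proof.* Every observed $z_i$ satisfies $\langle z_\perp,z_i\rangle=\|z_\perp\|^2=1/(4k_2)$. So if $w_t$ has the stated form, the margins are constant within groups and are given by the displayed formulas. The gradient step then preserves this form. Eliminating $A_t^{(2)}$ gives (3). ∎

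### 4.2 Weak and strong signal

If $f_T<0$, the classifier is wrong on most of group 2, and its error has order at least $\eta$. Since $\mathbb EK=64N\eta$, we want $f_T<0$ with $K$ as large as possible. The following informal picture is made precise in Appendix B.

**Case 1: $K\ll1$.** Here $f_T\approx-P_T<0$ for every loss. This regime only recovers the minimax lower bound $1/N$, so it cannot distinguish between losses.

**Case 2: $K\gg1$.** If group 2 is fitted but not learned, then (3) gives $-P_T/(K+1)\le f_T<0$. The terms $\lambda^2A_T^{(2)}$ and $P_T$ therefore cancel to first order. The remainder is negative exactly when $K<P_T/m_T^{(2)}$.

A maximum margin classifier gives both groups the same margin, which keeps this ratio bounded. A general loss allows the margins to differ. Group 1 is fitted collectively, which makes $P_T$ at least of order $\theta(\gamma^2\tau)$. Each member of group 2 is fitted individually through its own $z_i$, and reaches a margin of only about $\theta(\tau/n)$. Their ratio, optimized over $s$, is $Q$. For polynomial tails with $b\ge1$ and $\tau\ge n$, it has order $N^{1/(b+1)}$.

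## 5. Discussion and future directions

Under a margin condition, the tail of the loss determines the exponent in the sample complexity, and the training time determines the logarithmic factors for exponential tails.

Several questions remain. For gradient descent with a completely arbitrary loss, our bounds leave a gap between $\sqrt Q$ and $Q$. The exponential loss shows that $Q$ is not always the right order, so a formula covering all losses must also involve negative margins. We do not know whether the factor $\log(1/\delta)$ in Theorem 3.1 can be replaced by an additive term $\log(1/\delta)/n$. Finally, we have not treated step sizes above $1/(2\beta)$, and our lower bounds use a dimension that grows with $n$.

## Appendix A. Proof of Theorem 3.1

Let $D$ be any indexed collection of at most $2n$ points with $\|\bar x_i\|\le1$ and $\langle u,\bar x_i\rangle\ge\gamma$. Define $L_D(w)=n^{-1}\sum_{i\in D}\ell(\langle w,\bar x_i\rangle)$, keeping the factor $1/n$ whatever the size of $D$. Let $w_t=w_t(D)$ be the iterates of $F_D(w)=w-a\nabla L_D(w)$ started at $0$. Put
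$$
g_t=\nabla L_D(w_t),\qquad m_{i,t}=\langle w_t,\bar x_i\rangle,\qquad\alpha_i=\frac an\sum_{t<T}\phi(m_{i,t}),
$$
so that $w_T=\sum_{i\in D}\alpha_i\bar x_i$.

**Lemma A.1.** *We have $L_D(w_{t+1})\le L_D(w_t)-\frac a2\|g_t\|^2$ and $\|g_{t+1}\|\le\|g_t\|$. For every $S\subseteq D$,*
$$
\|w_T(D)-w_T(D\setminus S)\|\le\sum_{i\in S}\alpha_i.\tag{4}
$$

*Proof.* In the Lipschitz case, $L_D$ is convex with a $2\beta$-Lipschitz gradient. Since $a\le1/(2\beta)$, the descent inequality is standard and $F_D$ is nonexpansive (Hardt, Recht and Singer, 2016).

For the exponential loss, $0\preceq\nabla^2L_D\preceq2I$ on the convex set $U_D=\{L_D\le2\}$, which contains $0$. Hence $F_D$ is nonexpansive on $U_D$. Suppose that $w_t\in U_D$ and $g_t\ne0$. Let $a'\in(0,a]$ be maximal with $w_t-a'g_t\in U_D$. Taylor's formula gives
$$
L_D(w_t-a'g_t)\le L_D(w_t)-\tfrac{a'}2\|g_t\|^2<2,
$$
which forces $a'=a$. So the descent inequality holds, and all iterates lie in $U_D\subseteq U_{D\setminus S}$.

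In both cases, nonexpansiveness applied to $w_t$ and $w_{t+1}$ gives $\|g_{t+1}\|\le\|g_t\|$. Finally,
$$
w_{t+1}(D)=F_{D\setminus S}(w_t(D))+\frac an\sum_{i\in S}\phi(m_{i,t})\bar x_i,
$$
and (4) follows by induction on $t$. ∎

In both cases of (L), $\phi$ is $\beta$-Lipschitz on $[0,\infty)$. Thus $\theta(a)\ge a\phi(0)-a\beta\theta(a)$, which gives
$$
\theta(a)\ge\tfrac23a\phi(0).\tag{5}
$$

**Lemma A.2.** *If $\gamma^2T\ge1$, then*
$$
\sum_{i\in D}\alpha_i\le\frac{9M}{\gamma^2},\qquad\sum_{i\in D}\phi(m_{i,T})\le\frac{18M}{\gamma^2r}.
$$

*Proof.* Let $R=M/\gamma$ and $W=\max\{R,\max_{t\le T}\|w_t\|\}$. For $s\in[\gamma,1]$ we have $sR\ge\theta(s^2\tau)$, so (1) gives $\phi(sR)\le R/(s\tau)$. Hence $m\phi(m)\le R^2/\tau$ on $[M,R]$, and $\phi(m)\le R/\tau$ for $m\ge R$. It follows that
$$
\phi(m)(m-M)\le RW/\tau\qquad\text{for all }m\le W.\tag{6}
$$

Put $v=(M+a\phi(0))u/\gamma$. Since $\theta(a)\le\theta(\gamma^2\tau)\le M$, (5) gives $\|v\|\le5R/2$. We have both $\|g_t\|\le\|g_0\|\le2\phi(0)$ and $\|g_t\|\le n^{-1}\sum_i\phi(m_{i,t})$. Bounding $\|g_t\|^2$ by the product of these two bounds, we get
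$$
\begin{aligned}
\|w_{t+1}-v\|^2-\|w_t-v\|^2&=\frac{2a}n\sum_i\phi(m_{i,t})\big(m_{i,t}-\langle v,\bar x_i\rangle\big)+a^2\|g_t\|^2\\
&\le\frac{2a}n\sum_i\phi(m_{i,t})(m_{i,t}-M)\le\frac{4RW}T.
\end{aligned}
$$
Summing gives $\|w_t\|^2\le2\langle w_t,v\rangle+4RW\le9RW$ for $t\le T$. Therefore $W\le9R$. The first claim follows from $\gamma\sum_i\alpha_i\le\langle w_T,u\rangle$.

Next, convexity and Lemma A.1 give, for $t<T$,
$$
\|w_t-w_T\|^2-\|w_{t+1}-w_T\|^2\ge2a\big(L_D(w_{t+1})-L_D(w_T)\big)\ge a^2(T-t-1)\|g_T\|^2.
$$
Summing yields $\tau\|g_T\|\le2\|w_T\|\le18R$, because $T\ge2$. The second claim follows from $\gamma\sum_i\phi(m_{i,T})\le n\|g_T\|$. ∎

**Lemma A.3.** *Fix $\vartheta>0$ with $\phi(\vartheta)>0$, and define*
$$
q_i(D)=\frac{\alpha_i}\vartheta+\frac{\phi(m_{i,T})}{\phi(\vartheta)}.
$$
*If $\sum_{i\in D}q_i(D)\le\kappa$ for all $D$, then $\mathbb E\operatorname{err}(w_T)^j\le j!\,(\kappa/n)^j$ for $1\le j\le n$.*

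*Proof.* Call $S\subseteq D$ *bad for $D$* if $\langle w_T(D\setminus S),\bar x_i\rangle\le0$ for all $i\in S$. A nonempty bad set satisfies $\sum_{i\in S}q_i(D)\ge1$. Indeed, otherwise $\sum_{i\in S}\alpha_i<\vartheta$ and $m_{i,T}>\vartheta$ for all $i\in S$, which contradicts (4).

Let $B_j(D)$ be the number of bad sets of size $j$, so that $B_0=1$. If $S$ is bad for $D$ and $i\in S$, then $S\setminus\{i\}$ is bad for $D\setminus\{i\}$. Therefore
$$
B_j(D)\le\sum_{i\in D}q_i(D)\,B_{j-1}(D\setminus\{i\}),
$$
and $B_j(D)\le\kappa^j$ by induction. For an i.i.d. sample $D$ of size $n+j$, exchangeability gives
$$
\mathbb E\operatorname{err}(w_T)^j=\mathbb EB_j(D)\Big/\binom{n+j}j\le j!\,(\kappa/n)^j.\qquad∎
$$

*Proof of Theorem 3.1.* If $\gamma^2T<1$, then (1) and (5) give
$$
\frac QN\ge\frac{\phi(\theta(\gamma^2\tau))}{\phi(\theta(r))}\ge\frac{\phi(\theta(a))}{\phi(0)}\ge\frac23,
$$
and there is nothing to prove.

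Otherwise take $\vartheta=\theta(r)$, so that $r\phi(\vartheta)=\vartheta$. By Lemma A.2, Lemma A.3 applies with $\kappa=27Q/\gamma^2$. The case $j=1$ is the bound in expectation. For $j=\lceil\log(1/\delta)\rceil\le n$, Markov's inequality gives
$$
\mathbb P\big(\operatorname{err}(w_T)>ej\kappa/n\big)\le e^{-j}\le\delta.
$$
For $j>n$ the claimed bound exceeds $1$.

For the regularized solution, $\tilde w(D)=\sum_i\alpha_i\bar x_i$, where now $\alpha_i=r\phi(m_i)$ and $m_i=\langle\tilde w(D),\bar x_i\rangle$. The function $\tau L_{D\setminus S}(w)+\|w\|^2/2$ is $1$-strongly convex, and its gradient at $\tilde w(D)$ is $\sum_{i\in S}\alpha_i\bar x_i$. This proves (4) for $\tilde w$. With $W=\max\{R,\|\tilde w\|\}$, inequality (6) gives
$$
\langle\tilde w,\tilde w-Ru\rangle\le r\sum_i\phi(m_i)(m_i-M)\le2RW.
$$
Hence $\|\tilde w\|\le3R$ and $r\sum_i\phi(m_i)=\sum_i\alpha_i\le3M/\gamma^2$. The proof of Lemma A.3 now applies unchanged. ∎

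## Appendix B. Proof of Theorem 3.2

We use model (H) and the notation of Lemma 4.1. Put
$$
V=T\min_{t<T}(P_{t+1}-P_t),
$$
so that $0\le V\le P_T$.

**Lemma B.1.** *Suppose that the $z_i$ are distinct and $k_1\ge1$. Let $\vartheta_1=\theta(s^2k_1r)$. For $t\le T$,*
$$
P_T\ge\frac{\lambda\vartheta_1}{2s},\qquad\lambda^2A^{(0)}_t\ge\theta\Big(\frac{\lambda^2k_0at}n\Big),\qquad m^{(1)}_t\le2\vartheta_1.\tag{7}
$$
*Moreover, $f_T<0$ under either of the following conditions:*

*(a) $2K\,\theta((K+1)r)<P_T$;*

*(b) $(K+1)\,\theta(r)\le V$.*

*Proof.* The coefficients are nonnegative and nondecreasing, so $m^{(1)}_t\le s^2A^{(1)}_T$ for $t\le T$. Hence $s^2A^{(1)}_T\ge s^2k_1r\,\phi(s^2A^{(1)}_T)$, and (1) gives the first bound in (7). The second is proved in the same way.

Put $h_1=ak_1s^2/n$, $V_1=0$, $h_2=a(K+1)/(4n)$ and $V_2=V$. For each nonempty group $j\in\{1,2\}$, Lemma 4.1 gives
$$
m^{(j)}_{t+1}\le m^{(j)}_t+h_j\phi(m^{(j)}_t)-V_j/T,\qquad h_j\le ak_j/n.\tag{8}
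$$
The map $m\mapsto m+h_j\phi(m)$ is nondecreasing on $[m^{(j)}_t,\infty)$. In the Lipschitz case this holds because $h_j\beta\le1/2$. For the exponential loss it holds because
$$
h_je^{-m_t^{(j)}}\le aL(w_t)\le1/2.\tag{9}
$$
Induction on $t$ now shows that, for every $\vartheta\ge0$,
$$
m^{(j)}_t\le\vartheta+\frac tT\big(h_jT\phi(\vartheta)-V_j\big)_+.\tag{10}
$$
Taking $j=1$ and $\vartheta=\vartheta_1$ gives the last bound in (7).

If $k_2=0$, then $f_T=-P_T<0$. Otherwise apply (10) with $j=2$. Under (a), the choice $\vartheta=\theta((K+1)r)$ gives $m^{(2)}_T\le2\vartheta$. Under (b), the choice $\vartheta=\theta(r)$ gives $m_T^{(2)}\le\theta(r)$. In both cases $Km^{(2)}_T<P_T$, so $f_T<0$ by (3). ∎

We next pass from the sign of $f_T$ to the test error. Given $K_*>0$, set
$$
\eta=\min\{1/16,\ K_*/(512N)\}.
$$
Let $\Omega$ be the event that the $z_i$ are distinct, $K\le K_*$ and $k_2\le n/2$. The first requirement fails with probability at most $\binom n2/(4n^2)\le1/8$. By Markov's inequality, so does each of the other two. Thus $\mathbb P(\Omega)\ge5/8$.

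Call $K_*$ *attainable* if, for some $s,\pi_0,\pi_1$, the event $\Omega\cap\{f_T<0\}$ has probability at least $1/2$. A new $z$ is unobserved with probability at least $3/4$, so $\operatorname{err}(w_T)\ge3\eta/4$ on this event. Hence
$$
K_*\text{ attainable}\quad\Longrightarrow\quad\mathcal E\gtrsim\min\{1,K_*/N\}.\tag{11}
$$

*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.1. For the lower bounds, let $s_*$ attain the maximum defining $M$. Take $\pi_0=0$ and $s=\max\{s_*,\lambda\}\le4s_*$. On $\Omega$ we have $k_1\ge n/2$, so (2) and (7) give
$$
P_T\ge\frac{\lambda\vartheta_1}{2s}\ge\frac\gamma s\theta(s^2\tau)\ge\frac M4=\frac{Q\theta(r)}4.\tag{12}
$$

(i) Let $K_*=\sqrt Q/10$. On $\Omega$, (2) and $Q\ge1$ give
$$
2K\theta((K+1)r)\le2K(K+1)\theta(r)\le0.22\,Q\theta(r)<P_T.
$$
So $K_*$ is attainable by condition (a).

(ii) By (7), the doubling assumption and (12), on $\Omega$ we have
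$$
V\ge\frac{\lambda s}2k_1r\,\phi(2\vartheta_1)\ge\frac{\lambda\vartheta_1}{2sd}\ge\frac{Q\theta(r)}{4d}.\tag{13}
$$
If $Q\ge8d$, then $K_*=Q/(8d)$ is attainable by condition (b). Otherwise $\sqrt Q\ge Q/\sqrt{8d}$, and part (i) suffices.

(iii) Let $K_*=Q/5$ and work on $\Omega$. Write $\tilde w=\sum_i\alpha_i\bar x_i$ with $\alpha_i=r\phi(m_i)$. Let $A^{(j)}$ be the sum of the $\alpha_i$ over group $j$, and put $P=\lambda sA^{(1)}/2$. As before, $A^{(1)}\ge k_1r\phi(s^2A^{(1)})$, so $P\ge Q\theta(r)/4$.

Test points of group 2 with unobserved $z$ have score $f=\lambda^2A^{(2)}-P$, and training points of group 2 have margin $m_i=f+\alpha_i/4$. Suppose that $f\ge0$. Then $\alpha_i/4\le r\phi(\alpha_i/4)$ in group 2, so $\alpha_i\le4\theta(r)$. This gives $f\le K\theta(r)-P<0$, a contradiction. Hence $f<0$ on $\Omega$, and the argument for (11) applies. ∎

## Appendix C. Proofs for specific losses

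### C.1 Proof of Corollary 3.3

We always have $Q\le\theta(nr)/\theta(r)$. If $\phi$ vanishes eventually, then $\theta$ is bounded and this ratio tends to $1$ as $T\to\infty$. Both statements then hold. So assume that $\phi>0$, in which case $\theta$ is an increasing bijection of $[0,\infty)$.

Suppose that (ii) holds. For fixed $n$ and large $r$,
$$
nr\,\phi(c\theta(r))\le r\phi(\theta(r))\le c\theta(r).
$$
By (1), $\theta(nr)\le c\theta(r)$. Theorem 3.1 gives (i) with $C=27c$.

Conversely, suppose that (i) holds, and take $\gamma=1/8$. By Theorem 3.2(i), there is $C'\ge1$ such that, for every large $n$, we have $Q\le C'$ for all large $T$. In particular $\theta(Nr)\le C'\theta(r)$ for all large $r$ of the form $aT/n$. By (2), the same holds for all large real $r$, with $c=2C'$ in place of $C'$.

Putting $m=\theta(r)$ and using (1), we obtain $Nr\phi(cm)\le cm=cr\phi(m)$. Thus $\limsup_{m\to\infty}\phi(cm)/\phi(m)\le c/N$. Letting $n\to\infty$ proves (ii). ∎

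### C.2 Proof of Theorem 3.4

Constants here depend on $b,c_1,c_2$. The doubling condition holds with $d=2^bc_2/c_1$, so $\mathcal E\asymp\min\{1,Q/N\}$. By (1), $1+x\asymp(1+\theta(x))^{b+1}$, and hence $\theta(x)\asymp x(1+x)^{-b/(b+1)}$. Therefore
$$
\frac QN\asymp\max_{\gamma\le s\le1}\frac s\gamma\Big(\frac{1+r}{1+s^2\tau}\Big)^{b/(b+1)}.
$$
If $\gamma^2\tau<1$, then $Q/N\gtrsim1$ and the claimed rate equals $1$. Otherwise
$$
\frac QN\asymp\frac1\gamma\Big(\frac1\tau+\frac1n\Big)^{b/(b+1)}\max_{\gamma\le s\le1}s^{(1-b)/(1+b)}.
$$
The maximum is at $s=\gamma$ for $b\ge1$ and at $s=1$ for $b<1$. This proves the formula.

For the last assertion, let $Q_1=\inf_{r>0}\theta(Nr)/\theta(r)\ge1$. Since $(1+r)/(1+Nr)\ge1/N$, we have $Q_1\gtrsim N^{1/(b+1)}$. Take $\pi_0=0$ and $s=\lambda$. On $\Omega$, the computations in (12) and (13) give $P_T\ge Q_1\theta(r)/4$ and $V\ge Q_1\theta(r)/(4d)$ for every $a$ and $T$.

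Choose $K_*$ as in the proof of Theorem 3.2(ii), with $Q_1$ in place of $Q$. Neither the distribution nor $\Omega$ then depends on $a$ or $T$. On $\Omega$, every $f_T$ with $T\ge1$ is negative, so every error is at least $3\eta/4\gtrsim N^{-b/(b+1)}$. ∎

### C.3 Proof of Theorem 3.5

For both losses, $\vartheta=\theta(x)$ satisfies $e^\vartheta-1\le\vartheta e^\vartheta\le x\le2\vartheta e^\vartheta\le e^{2\vartheta}-1$. Thus
$$
\tfrac12\log(1+x)\le\theta(x)\le\log(1+x).\tag{14}
$$

**Upper bounds.** If $\gamma^2\tau<1$, both claimed rates are of order $1$. Otherwise
$$
M\le\max_{c\ge1}\frac{\Lambda+2\log c}c\le\Lambda+1\lesssim\Lambda,
$$
and Theorem 3.1 gives the logistic bound.

For the exponential loss, $\|g_t\|\ge\gamma L_D(w_t)$. By Lemma A.1, $1/L_D(w_t)$ therefore increases by at least $a\gamma^2/2$ at each step. Hence $\sum_i\phi(m_{i,T})=nL_D(w_T)\le2n/(\gamma^2\tau)$. Lemmas A.2 and A.3 give, for every $\vartheta>0$,
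$$
\mathcal E\le\frac{9M}{N\vartheta}+\frac{2e^\vartheta}{\gamma^2\tau}.
$$
Take $\vartheta=\frac12\log(2+r\Lambda)$ and use $\sqrt{2+x}\lesssim1+x/\log(2+x)$.

**Lower bounds.** We take $s=\lambda$ throughout, and put $M_0=\theta(\gamma^2\tau)$ and $Q_0=M_0/\theta(r)\in[1,N]$. When $\pi_0=0$, (7) gives $P_T\ge M_0/2$ on $\Omega$. For the logistic loss, by (11) and (14), it suffices to find an attainable $K_*\gtrsim Q_0$.

*Logistic loss, $r>M_0/32$.* Take $\pi_0=0$ and $K_*=Q_0/513$. Write $\vartheta=\theta(r)$, so that $r=\vartheta(1+e^\vartheta)$. On $\Omega$,
$$
(K+1)r\le2Q_0r<\frac{64r^2}\vartheta=64\vartheta(1+e^\vartheta)^2\le128\vartheta(1+e^{128\vartheta}).
$$
By (1), $\theta((K+1)r)\le128\vartheta$. Since $256K\vartheta<M_0/2$, condition (a) holds.

*Logistic loss, $r\le M_0/32$.* Here we use group 0 to keep the margin of group 1 nonpositive, so that $P_t$ grows linearly. Let $k_*=M_0/(32\gamma^2r)$. Then $k_*\ge64$ and $k_*/n=\phi(M_0)/32\le1/64$. Take
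$$
K_*=Q_0/64,\qquad\pi_1=k_*/(2n),\qquad\pi_0=1-\pi_1-\eta.
$$
We have $K_*\ge1$ because $\theta(r)\le r/2$.

By Chebyshev's inequality, $k_*/4\le k_1\le k_*$ except with probability $8/k_*\le1/8$. Work on the intersection of this event with $\Omega$, which has probability at least $1/2$. There $k_0\ge n/16$. Using (7), (2) and $\phi\le1$, we get for $t\le T$
$$
\lambda^2A^{(0)}_t\ge\theta(\gamma^2at)\ge\frac tTM_0,\qquad\lambda^2A^{(1)}_t\le\frac tT\lambda^2k_*r=\frac t{2T}M_0.
$$
Hence $m^{(1)}_t\le0$ and $\phi(m_t^{(1)})\ge1/2$. It follows that
$$
V\ge\lambda^2k_1r/4\ge M_0/32\ge(K+1)\theta(r),
$$
which is condition (b).

*Exponential loss, first term.* Take $\pi_0=0$. By (8), (9) and $e^x\le1+2x$ on $[0,1]$, we have $e^{m^{(1)}_{t+1}}\le e^{m^{(1)}_t}+2h_1$. On $\Omega$ we also have $h_1T\ge8\gamma^2\tau$. Therefore
$$
V\ge\frac{h_1T}{2(1+2h_1T)}\ge\frac15\min\{1,\gamma^2\tau\}.
$$
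Let $H=\min\{1/r,N\}$. Since $\theta(r)\le r$, condition (b) holds when $K+1\le H/5$. So $K_*=H/10$ is attainable if $H\ge10$. If $H<10$, Theorem 3.2(i) gives $\mathcal E\gtrsim1/N$. In both cases $\mathcal E\gtrsim H/N\ge1/(1+\gamma^2\tau)$.

*Exponential loss, second term.* We may assume that $\gamma^2\tau\ge1$, since otherwise the first term dominates. Take $\pi_0=0$ and $K_*=\Lambda/(32\log(2+r\Lambda))$. On $\Omega$ we have $K+1\le2\Lambda$, so (14) gives
$$
2K\theta((K+1)r)\le4K_*\log(2+r\Lambda)=\Lambda/8<M_0/2.
$$
Thus $K_*$ is attainable by condition (a). Finally, $\Lambda\le N\log(1+r)$ and $\Lambda\ge\log2$ imply $K_*\lesssim N$. So (11) gives $\mathcal E\gtrsim K_*/N$. ∎
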